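# Minimax Sample Complexity for Flow Matching at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching over a $P$-parameter network with bounded operator norms reaches Wasserstein error $\varepsilon$ from $\widetilde O(P/\varepsilon^2)$ samples, up to the approximation error. We determine how much of the factor $P$ is necessary. Consider networks with $D$ affine layers on $\mathbb R^d$ and a standard smooth activation (tanh, sigmoid, softplus, SiLU or GELU). When $\log d\ll\log(1/\varepsilon)\le d^{o(1)}$ and $\log P\gg\log d$, the minimax sample complexity in $W_2$ is

$$\frac{\min\{P,P_{\rm eff}\}^{1+o(1)}}{\varepsilon^2},\qquad \log P_{\rm eff}=(\log d)^{1/D}\Big(\frac{2\log(1/\varepsilon)}{D-1}\Big)^{1-1/D}.$$

Empirical risk minimization attains this bound for every regular schedule, even at unlimited width. The lower bound holds for all estimators, already for the sin/cos schedule. Parameter counting is therefore tight up to an explicit threshold that depends on the depth, and beyond it additional width does not change the exponent. The main technical result is a matching pair of bounds on the metric entropy of deep networks of unlimited width.

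## 1 Introduction

Flow matching [1, 2] generates samples by integrating a velocity field fitted by least squares. Sahoo, Gaur and Aggarwal [3] analyzed this regression over networks whose weight matrices have bounded operator norm. They showed that empirical risk minimization (ERM) has squared velocity error $\widetilde O(P/n)$, plus a multiple of the approximation error. This lowered the dependence on the Wasserstein accuracy from $\varepsilon^{-4}$ [4] to $\varepsilon^{-2}$.

Their result leaves the role of $P$ undecided. The upper bound is empty when $P>n$. The accompanying lower bound concerns velocity estimation in a one-dimensional Gaussian family, so it involves neither $P$ nor the Wasserstein distance. We ask:

> How many samples are necessary and sufficient to learn a distribution whose velocity field is well approximated by a norm-bounded network of given depth and size?

The answer is governed by the number $P_{\rm eff}$ in the abstract. Write $\varepsilon=d^{-s}$, and let $H=D-1$ be the number of hidden layers. Then

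$$P_{\rm eff}=d^{\kappa_H(s)},\qquad \kappa_\ell(s):=(2s/\ell)^{\ell/(\ell+1)}.\tag{1}$$

Since $\kappa_H(s)=o(s)$, a sample of size $\mathrm{poly}(d)\,\varepsilon^{-2-\nu}$ suffices at unlimited width for every $\nu>0$. Since $\kappa_H(s)\to\infty$, no bound of the form $\mathrm{poly}(d,\log(1/\varepsilon))\,\varepsilon^{-2}$ holds there.

**Why the parameter count saturates.** An operator-norm bound allows only a few neurons to respond strongly to a low-dimensional input. The remaining neurons stay close to their Taylor polynomials. The output of a layer is therefore again nearly low-dimensional, and the argument can be repeated. To leading order in the exponents, we show that hidden layer $\ell$ lies within $d^{-e_\ell(k)}$ of a subspace of dimension $d^k$, where

$$e_\ell(k):=\tfrac{\ell}{2}\,k^{1+1/\ell}.\tag{2}$$

Conversely, $\ell$ hidden layers of unit norm can compute all multilinear monomials of degree $k$ simultaneously, at amplitude $d^{-e_\ell(k)}$. The function $\kappa_\ell$ is the inverse of $e_\ell$.

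| Work | Networks | Upper bound | Lower bound |
|---|---|---|---|
| [4] | width $W$ | $\widetilde O(W^{2D-2}d^2/\varepsilon^4)$ | |
| [3] | $P<\infty$ | $\widetilde O(L_\ell^2P/\varepsilon^2)$ | $\Omega(\varepsilon^{-2})$, velocity error |
| This paper | $P\le\infty$ | $\min\{P,P_{\rm eff}\}^{1+o(1)}/\varepsilon^2$ | $\min\{P,P_{\rm eff}\}^{1-o(1)}/\varepsilon^2$, in $W_2$ |

*Table 1. Here $L_\ell$ is the loss Lipschitz constant of [3]. The first row assumes a Polyak–Łojasiewicz condition, and the others assume access to ERM.*

Our contributions are:

- Matching upper and lower bounds in $W_2$, including the leading constant in the exponent (Theorem 2).
- The metric entropy of deep smooth networks under operator-norm constraints alone, to the same precision (Theorem 3 and Proposition 2).
- A squared velocity error of order $n^{-1+\nu}$ at any width, with a prefactor polynomial in the dimension and the norms (Theorem 4).
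- A separation at every depth: one extra layer can lower the approximation error in a way that unlimited width cannot (Proposition 2).

## 2 Preliminaries

Let $X_0\sim\pi_0$, $X_1\sim\pi_1$ and $t\sim\mathrm{Uniform}[0,1]$ be independent. A schedule is a map $I_t(x_0,x_1)$, continuously differentiable in $t$, with $I_0=x_0$ and $I_1=x_1$. Put

$$X_t=I_t(X_0,X_1),\qquad Z_t=\partial_tI_t(X_0,X_1),\qquad v^*(x,t)=\mathbb E[Z_t\mid X_t=x,t].$$

Given $n$ independent triples, the empirical loss is $\hat{\mathcal L}(f)=\frac1n\sum_i\|f(X^i_{t_i},t_i)-Z^i_{t_i}\|^2$. We write $\|f\|_\pi^2=\mathbb E\|f(X_t,t)\|^2$. The approximation error of a class $\mathcal G$ is

$$\varepsilon_{\rm app}(\mathcal G)=\inf_{f\in\mathcal G}\|f-v^*\|_\pi^2 .$$

For a learned field $\hat v$, let $\hat\pi_1$ be the law at time $1$ of its flow started from $\pi_0$.

**Example 1.** Rectified flow uses $I_t=(1-t)x_0+tx_1$. The sin/cos schedule uses $I_t=\alpha_tx_0+\beta_tx_1$, with $\alpha_t=\cos(\pi t/2)$ and $\beta_t=\sin(\pi t/2)$.

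The entropy $\mathrm{Ent}(\mathcal G,u)$ is the logarithm of the size of a smallest $u$-cover of $\mathcal G$ in supremum norm, with centers in $\mathcal G$. We use two standard facts. A $u/2$-cover of a superset, with arbitrary centers, yields such a $u$-cover of no greater size. A ball of radius $b\ge u$ in an $m$-dimensional normed space has entropy at most $m\log(3b/u)$.

Finally, $\mathcal G^{R,B}$ denotes the members of $\mathcal G$ that are bounded by $B$ on the ball $\|(x,t)\|\le R$, restricted to that ball.

## 3 Assumptions

**Assumption 1 (Data distributions).** For some $\sigma\ge1$, every unit vector $u$ and $j\in\{0,1\}$, we have $\mathbb E\exp(\langle u,X_j\rangle^2/\sigma^2)\le2$.

**Assumption 2 (Schedule regularity).** For some $c_0\ge1$, both $\|I_t\|$ and $\|\partial_tI_t\|$ are at most $c_0(1+\|x_0\|+\|x_1\|)$.

*Remark.* Up to constants, these are the data and schedule conditions of [3].

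**Assumption 3 (Neural-network architecture).** The class $\mathcal F$ consists of all networks $\mathbb R^{d+1}\to\mathbb R^d$ with $D\ge2$ affine layers, a linear output, and weight matrices of operator norm at most $V$, where $V\ge1$. Widths and biases are arbitrary. For some $A\ge1$, the activation satisfies

$$|\phi^{(r)}(z)|\le A^r\,r!\qquad(z\in\mathbb R,\ r\ge1).$$

For $P\le\infty$, the subclass $\mathcal F_P$ consists of the networks with at most $P$ parameters whose matrices still have norm at most $V$ when the bias column is appended.

*Remark.* With tanh or sigmoid activation, every $P$-parameter class of [3] is contained in $\mathcal F_P$. We require more smoothness than [3], but not boundedness. All members of $\mathcal F$ are $L$-Lipschitz with $L=V(AV)^H$, and we set $K=e^L$.

**Assumption 4 (Nondegeneracy; lower bounds only).** The inequality $|\phi^{(q)}(0)|\ge q^{-q}$ holds for all large odd $q$, or for all large even $q$.

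*Remark.* The five activations named in the abstract satisfy Assumptions 3 and 4 (Appendix B).

**Assumption 5 (Existence and uniqueness).** The ODE driven by $v^*$ has unique solutions, continuously differentiable in the initial point and in both times.

**Assumption 6 (Access to ERM).** For a class $\mathcal G\subseteq\mathcal F$ containing zero, the estimator $\hat v\in\mathcal G$ is measurable and satisfies $\hat{\mathcal L}(\hat v)\le\inf_{\mathcal G}\hat{\mathcal L}+1/n$.

*Remark.* The tolerance is included because the infimum need not be attained at unlimited width.

## 4 Main Result

### 4.1 Prior Result

**Theorem 1 (Benton, Deligiannidis and Doucet [5]).** Under Assumption 5, a smooth $L$-Lipschitz field $\hat v$ satisfies $W_2(\hat\pi_1,\pi_1)\le e^L\|\hat v-v^*\|_\pi$.

### 4.2 Error Decomposition

The following oracle inequality combines the approximate Bernstein argument of [3] with chaining. Chaining lets us evaluate the entropy at scale $n^{-1/2}$ instead of $n^{-1}$, which is needed for the correct constant in (1).

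**Proposition 1.** Let Assumptions 1–3 and 6 hold, with $n\ge2$ and $\delta\in(0,1)$. For a large universal constant $C$, put $R=Cc_0\sigma\sqrt{d\log(n/\delta)}$ and $B=(2L+3)R$. Suppose that $Q\ge1$ satisfies

$$\mathrm{Ent}(\mathcal G^{R,B},2^{-i}n^{-1/2})\le2^iQ\qquad(i=0,1,\dots).$$

Then, with probability at least $1-\delta$ and for a universal constant $C'$,

$$\|\hat v-v^*\|_\pi^2\le3\varepsilon_{\rm app}(\mathcal G)+\frac{C'B^2(Q+\log(1/\delta))}{n}.$$

The proof is in Appendix C.2.

### 4.3 Our Main Result

Given a source and a schedule, call a target *$\varepsilon$-realizable* if it satisfies Assumptions 1 and 5 and $\varepsilon_{\rm app}(\mathcal F_P)\le\varepsilon^2/(4K^2)$. Up to a constant, this is the condition under which the guarantee of [3] can reach accuracy $\varepsilon$.

**Theorem 2 (Minimax sample complexity).** Fix $D\ge2$, $V\ge1$, $\sigma\ge3$, $c_0\ge2$, an activation satisfying Assumptions 3 and 4, and $\eta\in(0,1)$. There is $c>0$ such that the following holds whenever

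$$\varepsilon=d^{-s},\qquad 1/c\le s\le d^{c},\qquad d^{1/c}\le P\le\infty .$$

Put $P_*=\min\{P,P_{\rm eff}\}$.

**(a)** Let the source and schedule satisfy Assumptions 1 and 2, and let $n=\lceil P_*^{1+\eta}/\varepsilon^2\rceil$. For every $\varepsilon$-realizable target, ERM over $\mathcal F_P$ achieves $W_2(\hat\pi_1,\pi_1)\le\varepsilon$ with probability at least $1-e^{-d}$.

**(b)** Take the standard Gaussian source and the sin/cos schedule. Any estimator that achieves $W_2$ error at most $\varepsilon$ with probability at least $2/3$ on every $\varepsilon$-realizable target needs $n\ge P_*^{1-\eta}/\varepsilon^2$ samples.

*Proof.* If no $c$ worked, counterexamples for $c=1/j$ would form a sequence along which

$$d\to\infty,\qquad s\to\infty,\qquad s=d^{o(1)},\qquad \log_dP\to\infty.\tag{3}$$

It therefore suffices to prove both claims eventually along any such sequence.

For (a), take $\delta=e^{-d}$ and $N=d+1$. Since $\kappa_H(s)=o(s)$, we have $\frac12\log_Nn=(1+o(1))s$ and $\log(n/\delta)\le2d$.

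If $P\ge P_{\rm eff}$, apply Theorem 4 below with slack $\eta/3$. Because $\kappa_H(s)\to\infty$, the statistical term is at most $P_{\rm eff}^{1+\eta/2}/n$. If $P<P_{\rm eff}$, the counting bound (6) lets us take $Q=Pd^{O(1)}$ in Proposition 1. The statistical term is then at most $P^{1+\eta/2}/n$.

In both cases $\|\hat v-v^*\|_\pi^2\le3\varepsilon^2/(4K^2)+o(\varepsilon^2)$, and Theorem 1 gives (a). Part (b) is proved in Appendix D. ∎

*Remark.* The networks used for (b) have Frobenius norm at most $1$ in every layer. Theorem 2 therefore also holds if operator norms are replaced by Frobenius norms.

## 5 Statistical Error

This section shows that every network in $\mathcal F$ factors through a fixed sequence of compact sets, whatever its width.

Fix $\mu\ge1$ and an integer $N\ge d+1$ with $V,R,B\le N^\mu$. Constants denoted $C$ may change from line to line. They depend only on $D$, $A$, $\mu$ and the parameters $\lambda,\eta$ below.

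Call $\psi:\mathbb R^m\to\mathbb R^m$ *admissible* if it acts coordinatewise by $\psi_j(z)=\phi(c_j+z)-\phi(c_j)$ for some real numbers $c_j$. Such a map is $A$-Lipschitz and fixes $0$. By Taylor's theorem, $\psi_j(z)=\sum_{r\ge1}b_{jr}z^r$ for $|z|<1/A$, with $|b_{jr}|\le A^r$. Subtracting from each hidden layer its value at the origin writes any $f\in\mathcal F$ as

$$f=f(0)+W_D\circ\psi^H\circ W_H\circ\cdots\circ\psi^1\circ W_1\tag{4}$$

with admissible maps $\psi^\ell$.

### 5.1 Graded boxes

Put $N_\ell=4^\ell N$. Extend (2) by setting $e_0(1)=0$ and $e_0(a)=\infty$ for $a\ge2$. For $\lambda\ge0$, define the following subset of the sequence space $\ell_2$:

$$\mathcal B_\ell(\lambda)=\Big\{y=(y_1,y_2,\dots):\ y_a\in\mathbb R^{N_\ell^a},\ \|y_a\|\le N^{\lambda a-e_\ell(a)}\Big\}.$$

The input ball embeds isometrically in $\mathcal B_0(\mu)$. The function $e_\ell$ is superadditive, and $\lambda a-e_\ell(a)\le C-a$. Hence every $y\in\mathcal B_\ell(\lambda)$ satisfies

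$$\|y\|\le N^C,\qquad \sum_{a>k}\|y_a\|\le N^{Ck-e_\ell(k)}\quad(k\ge1).\tag{5}$$

Give each coordinate of $y_a$ the *weight* $a$, and give a monomial the sum of the weights of its factors. An integer $i$ has $2^{i-1}$ compositions, so there are at most $2^{i-1}N_\ell^i$ monomials of weight $i$. Thus at most $(2N_\ell)^k$ monomials have weight between $1$ and $k$.

### 5.2 One layer

In the next two lemmas, $0\le\ell<H$ and the width $m$ is arbitrary. The map $U:\ell_2\to\mathbb R^m$ is linear with $\|U\|\le V$, and $\psi$ is admissible.

**Lemma 1 (Heavy and light neurons).** For every $k\ge1$ there are a set $\mathcal J$ of at most $N^k$ neurons and a polynomial map $\Pi$, whose monomials have weight between $1$ and $k$, such that

$$\sup_{y\in\mathcal B_\ell(\lambda)}\big\|\psi(Uy)-\mathbf 1_{\mathcal J}\psi(Uy)-\Pi(y)\big\|\le N^{Ck-e_{\ell+1}(k)}.$$

Here $\mathbf 1_{\mathcal J}$ is the projection onto the coordinates in $\mathcal J$.

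*Proof.* Let $U_{ja}$ be the part of row $j$ that acts on block $a$. This block has $N_\ell^a$ columns, so $\sum_j\|U_{ja}\|^2\le V^2N_\ell^a$. The scores

$$w_j=V^{-2}\sum_{a\ge1}(2N_\ell)^{-a}\|U_{ja}\|^2$$

therefore sum to at most $1$. Let $\mathcal J=\{j:w_j>N^{-k}\}$, so that $|\mathcal J|\le N^k$. For $j\notin\mathcal J$ put $\zeta_j=(N^kw_j)^{1/2}$. Then $\zeta_j\le1$ and $\sum_{j\notin\mathcal J}\zeta_j^2\le N^k$.

Apply the AM–GM inequality to $k$ and $\ell$ copies of $a^{1+1/\ell}$. It gives

$$\frac k2+e_\ell(a)\ \ge\ \frac{\ell+1}{2}\,a\,k^{1/(\ell+1)}\ =\ a\,\frac{e_{\ell+1}(k)}{k}.$$

The same inequality is immediate for $\ell=0$. For $j\notin\mathcal J$, the contribution $z_{ja}=\langle U_{ja},y_a\rangle$ thus satisfies

$$|z_{ja}|\le\zeta_jV(2N_\ell)^{a/2}N^{\lambda a-k/2-e_\ell(a)}\le\zeta_j\theta^a,\qquad \theta:=V\sqrt{2N_\ell}\;N^{\lambda-e_{\ell+1}(k)/k}.$$

We have $4A\theta\le N^{C-e_{\ell+1}(k)/k}$, which is at most $1$ once $k$ exceeds a constant. For smaller $k$, the lemma follows from $\|\psi(Uy)\|\le N^C$, with $\mathcal J=\emptyset$ and $\Pi=0$.

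Assume now that $4A\theta\le1$. Then $\sum_a|z_{ja}|\le1/(2A)$, so the expansion of $\psi_j(\sum_az_{ja})$ converges absolutely. Its part of weight $i$ has absolute value at most

$$\sum_{r\ge1}\ \sum_{a_1+\dots+a_r=i}A^r\zeta_j^r\theta^i\le\tfrac12\zeta_j(2A\theta)^i.$$

For $j\notin\mathcal J$, let $\Pi_j$ collect the parts of weight at most $k$. For $j\in\mathcal J$, let $\Pi_j=0$. The remainder in a coordinate $j\notin\mathcal J$ is at most $\zeta_j(2A\theta)^k$. Its Euclidean norm is therefore at most $N^{k/2}(2A\theta)^k\le N^{Ck-e_{\ell+1}(k)}$. ∎

**Lemma 2 (A layer maps a box into the next box).** There is a constant $\lambda'$, independent of $U$, $\psi$, $m$ and $N$, with the following property. Some linear map $\Theta:\mathbb R^m\to\ell_2$ with $\|\Theta\|\le1$ satisfies

$$\Theta\psi(Uy)\in\mathcal B_{\ell+1}(\lambda')\quad\text{and}\quad\Theta^*\Theta\,\psi(Uy)=\psi(Uy)\qquad\text{for all }y\in\mathcal B_\ell(\lambda).$$

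*Proof.* Apply Lemma 1 with orders $1,\dots,k$. Let $E_k\subseteq\mathbb R^m$ be spanned by the coordinate vectors of all the resulting sets $\mathcal J$ and the coefficient vectors of all the resulting polynomials. Put $E_0=\{0\}$. These spaces increase with $k$, and

$$\dim E_k\le\sum_{i=1}^k(3N_\ell)^i\le N_{\ell+1}^k .$$

The distance from $\psi(Uy)$ to $E_k$ tends to zero. Since the spaces stabilize, their union contains $\psi(Uy)$.

Let $\Theta$ send $E_k\cap E_{k-1}^\perp$ isometrically into block $k$, and let it vanish on the orthogonal complement of the union. Then $\Theta^*\Theta$ fixes $\psi(Uy)$. The first block of $\Theta\psi(Uy)$ has norm at most $N^C$. For $k\ge2$, block $k$ has norm at most

$$\mathrm{dist}(\psi(Uy),E_{k-1})\le N^{C(k-1)-e_{\ell+1}(k-1)}.$$

The bound $e_{\ell+1}(k)-e_{\ell+1}(k-1)\le Dk$ completes the proof. ∎

### 5.3 Entropy and the statistical rate

Lemma 2 reduces a deep network to a composition of maps between fixed boxes. Lemma 1 describes each of these maps by few parameters. Appendix C.1 carries out the count and obtains the following.

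**Theorem 3 (Entropy at unlimited width).** Let Assumption 3 hold, and fix $\mu\ge1$ and $\eta\in(0,1)$. There is $C=C(D,A,\mu,\eta)$ such that, for every integer $N\ge\max\{d+1,C\}$ with $V,R,B\le N^\mu$,

$$\mathrm{Ent}(\mathcal F^{R,B},N^{-s})\le N^{C+(1+\eta)\kappa_H(s)}\qquad\text{for all }s\ge0 .$$

**Theorem 4 (Statistical error).** Let Assumptions 1–3 and 6 hold, and fix $\mu\ge1$ and $\eta\in(0,1)$. There is $C=C(D,A,\mu,\eta)$ with the following property. Let $n\ge2$, and let the integer $N\ge\max\{d+1,C\}$ satisfy $V,\sigma,c_0,\log(n/\delta)\le N^\mu$. With probability at least $1-\delta$,

$$\|\hat v-v^*\|_\pi^2\le3\varepsilon_{\rm app}(\mathcal G)+\frac{N^{C+(1+\eta)\kappa_H(s_n)}}{n},\qquad s_n=\tfrac12\log_Nn .$$

*Proof.* The numbers $R$ and $B$ in Proposition 1 are at most $N^C$, so Theorem 3 applies with a larger $\mu$. Write $2^{-i}=N^{-b}$. The function $\kappa_H$ is subadditive, and $(1+\eta)\kappa_H(b+1)\le C+b$. Hence

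$$\mathrm{Ent}(\mathcal G^{R,B},2^{-i}n^{-1/2})\le\mathrm{Ent}(\mathcal F^{R,B},N^{-s_n-b-1})\le2^iN^{C+(1+\eta)\kappa_H(s_n)}.$$

Now apply Proposition 1. ∎

Theorem 4 imposes no relation between $n$ and $d$. Choose $N$ to be a constant multiple of $dV\sigma c_0\log(en/\delta)$. For every $\nu>0$, the statistical term is then at most

$$C_\nu\big(dV\sigma c_0\log(en/\delta)\big)^{C_\nu}\,n^{-1+\nu},$$

where $C_\nu$ depends only on $D$, $A$ and $\nu$.

## 6 Depth-Dependent Exponents

The first values of the exponent in (1) are as follows.

| $D$ | 2 | 3 | 4 |
|---|---|---|---|
| $\log_dP_{\rm eff}$ | $(2s)^{1/2}$ | $s^{2/3}$ | $(2s/3)^{3/4}$ |

Each additional layer changes the order of growth in $s$. In contrast, increasing the norm bound by a fixed power of $d$ leaves even the leading constant unchanged.

**Proposition 2.** Let Assumptions 3 and 4 hold, and fix $D\ge2$ and $\mu\ge1$. Let $d,s\to\infty$ with $s=d^{o(1)}$, and put $\varepsilon=d^{-s}$.

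**(a)** For $1\le V\le d^\mu$, $R=d$ and $B=d^2$, we have $\mathrm{Ent}(\mathcal F^{R,B},\varepsilon)=P_{\rm eff}^{1+o(1)}$.

**(b)** Take the Gaussian source and the sin/cos schedule. For large $d$ there is a target whose approximation error is $o(\varepsilon^2)$ at depth $D+1$ with $V=1$, but at least $\varepsilon^2$ at depth $D$ with $V=d^\mu$ and unlimited width.

The proof is in Appendix D.4.

## 7 Conclusion

For norm-bounded smooth networks, the number of parameters that flow matching must pay for is $\min\{P,P_{\rm eff}\}^{1+o(1)}$. Plain ERM attains this count, and no estimator improves on it in the worst case.

The result has several limits. The depth is fixed, and the $o(1)$ in the exponent absorbs polynomial factors in $d$. The Wasserstein statement keeps $V$ fixed because it passes through the factor $K$, whereas the velocity bound allows polynomially large norms. The lower bound is proved for the sin/cos schedule, and we have not shown that rectified flow admits equally hard targets. We also do not address the computational cost of ERM.

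# Appendix

## A Related Work

**Flow matching.** The closest work is [3], from which we take the statistical model and the approximate Bernstein condition. Minimax rates over classes of smooth densities appear in [6, 7, 8], and rates for intrinsically low-dimensional data appear in [9]. The exponents of $n$ in those results deteriorate with the ambient or intrinsic dimension. Here the targets are instead specified through the network class, as in [3, 4].

**Norm-based capacity bounds.** The bounds in [10, 11, 12, 13] involve Frobenius, Schatten or entrywise norms, which can grow with the width when only operator norms are fixed. Derivative conditions like that of Assumption 3 were used by Daniely and Granot [12].

Vardi, Shamir and Srebro [14] discovered that smooth activations can make operator norms sufficient. They treat one hidden layer with a convergent power series, and deep networks with power activations. Magen and Shamir [15] treat deep networks with a Frobenius bound on the first layer only, at a cost exponential in the inverse accuracy. These are global Rademacher bounds, which give at best $\varepsilon^{-4}$ when combined with Theorem 1.

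Suzuki, Abe and Nishimura [16] derive compression bounds by assuming that the hidden layers are nearly low-dimensional. Lemma 2 derives such structure from the norm constraint. To our knowledge, the law (1) has not appeared before.

**Borrowed tools.** The finite-difference multiplication gate in Appendix D.1 is from [17], and trees of such gates appear in [18]. Our construction adds the sharing of gates and the scaling that gives the optimal amplitude under norm constraints. The comparison of $W_2$ with a dual Sobolev norm in Appendix D.3 follows Loeper [19].

## B Consequences of the Architectural Assumptions

**Activations.** For each of the five activations, $\phi'$ is bounded and holomorphic on the strip $|\operatorname{Im}z|\le1$. Cauchy's estimate gives Assumption 3.

The odd derivatives of tanh at $0$ are nonzero integers. The sigmoid equals $\frac12+\frac12\tanh(z/2)$, so its derivatives of odd order $q$ at $0$ have modulus at least $2^{-q-1}$. Softplus is a primitive of the sigmoid and SiLU is $z$ times the sigmoid, so both satisfy Assumption 4 at even orders. For GELU and even $q\ge4$, we have $|\phi^{(q)}(0)|=q\,(q-3)!!/\sqrt{2\pi}$.

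**Parameter counting.** This is the covering argument of [3]. Let $P<\infty$ and $R\ge1$, and let $C$ depend on $D$, $V$ and $\phi$. On the ball of radius $R$, all hidden vectors of a network in $\mathcal F_P$ have norm at most $C(R+\sqrt P)$. Replacing the layers one at a time shows that the output is $C(R+\sqrt P)$-Lipschitz in the parameters. Each parameter lies in $[-V,V]$, and there are at most $P^D$ choices of widths. Therefore

$$\mathrm{Ent}(\mathcal F_P^{R,B},u)\le CP\log(CPR/u)\qquad(0<u\le1).\tag{6}$$

## C Proof of Statistical Error Bound

### C.1 Covering numbers: proof of Theorem 3

**Factorization.** Let $\Theta_0$ embed $\mathbb R^{d+1}$ in the first block, and let $\mathcal B_0=\mathcal B_0(\mu)$. Apply Lemma 2 successively to the layers in (4), with $U=W_\ell\Theta_{\ell-1}^*$. This produces boxes $\mathcal B_\ell=\mathcal B_\ell(\lambda_\ell)$ that do not depend on $f$. On the input ball,

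$$f=f(0)+T_H\circ\cdots\circ T_1\circ\Theta_0 .$$

Each $T_\ell$ has the form $y\mapsto M\psi(Uy)$ with $\|M\|,\|U\|\le V$. For $\ell<H$ we have $M=\Theta_\ell$, and $T_\ell$ maps $\mathcal B_{\ell-1}$ into $\mathcal B_\ell$. For $\ell=H$ we have $M=W_D$.

**Truncation.** Set $k_0=1$, and for $\ell\ge1$ set $k_\ell=\lceil(1+\eta)\kappa_\ell(s)+C_1\rceil$. If $C_1$ is large enough, then for $\ell\ge1$,

$$e_\ell(k_\ell)-Ck_\ell\ge\frac{e_\ell(k_\ell)}{1+\eta}\ge s,$$

where $C$ dominates the constants in (5) and Lemma 1. Put $m_\ell=N_\ell^{k_\ell}$.

Setting all blocks after the first $k_\ell$ to zero keeps a point of $\mathcal B_\ell$ in $\mathcal B_\ell$. It moves the point by at most $N^{-s}$ and leaves at most $2m_\ell$ coordinates. For $\ell=0$ it changes nothing.

**Covering one layer.** Consider all maps $y\mapsto M\psi(Uy)$ from $\mathcal B_{\ell-1}$ to $\mathbb R^q$ with $\|M\|,\|U\|\le V$. We claim that they have an $N^{C-s}$-cover of logarithmic size at most

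$$N^C(1+s)^2\,m_\ell\,(q+m_{\ell-1}).\tag{7}$$

Let $\bar y$ be the truncation of $y$. Let $M_j$ be the columns of $M$, and let $U_j$ be the truncated rows of $U$. The maps are $AV^2$-Lipschitz, so Lemma 1 with $k=k_\ell$ shows that $M\psi(Uy)$ is uniformly within $N^{C-s}$ of

$$\sum_{j\in\mathcal J}M_j\,\psi_j(\langle U_j,\bar y\rangle)+M\Pi(\bar y).$$

The polynomial term lies in a fixed vector space of dimension at most $qm_\ell$. By Lemma 1, its supremum norm is at most $N^C$. Covering it to accuracy $N^{-s}$ costs $Cqm_\ell(1+s)\log N$.

The sum has at most $m_\ell$ terms, and we pad it with zero terms. Round each $M_j$, $U_j$ and $\psi_j$ to accuracy $w=N^{-s}/m_\ell$. This changes the sum by at most $N^{C-s}$. Since $\log(1/w)\le C(1+s)\log N$, the two vectors cost $C(q+m_{\ell-1})(1+s)\log N$ per term.

The function $\psi_j$ is needed only on $[-N^C,N^C]$. Split this range into fixed intervals of length at most $1/A$. On each interval, the Taylor polynomial of degree $\lceil\log_2(1/w)\rceil$ at the midpoint has error at most $w$. Covering these bounded piecewise polynomials costs $N^C(1+s)^2$ per term. Adding the costs proves (7).

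**Composition.** For $\ell<H$, truncate the output of $T_\ell$, so that $q\le2m_\ell$. Cover the truncated maps with centers from their own class, so that the centers also send $\mathcal B_{\ell-1}$ into $\mathcal B_\ell$. Cover $T_H$ with $q=d$, and cover the vector $f(0)$.

All the maps are $AV^2$-Lipschitz. Replacing them one at a time therefore changes $f$ by at most $N^{C-s}$. The resulting cover has logarithmic size at most

$$N^C(1+s)^2\Big[m_H(d+m_{H-1})+\sum_{1\le\ell<H}m_\ell(m_\ell+m_{\ell-1})\Big].$$

For $N$ large we have $4^H\le N^\eta$, so $m_\ell\le N^{(1+\eta)k_\ell}$. For $1\le\ell<H$ we have $\kappa_\ell(s)\le C+\eta\kappa_H(s)$. Also $(1+s)^2\le N^{C+\eta\kappa_H(s)}$. The display is thus at most $N^{C+(1+O(\eta))\kappa_H(s)}$, with a numerical constant in $O(\eta)$.

Finally, replace $s$ by $s+C$, use the subadditivity of $\kappa_H$, and rescale $\eta$. ∎

### C.2 Approximate Bernstein and chaining: proof of Proposition 1

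In this proof $C$ is universal. Write $\bar X=(X_t,t)$, $Z=Z_t$ and $\Delta_f=\|f-v^*\|_\pi^2$.

**Truncation.** By convexity, Assumption 1 gives $\mathbb E\exp(\|X_j\|^2/(d\sigma^2))\le2$. Let $\mathcal E$ be the event $\{\|\bar X\|\le R,\ \|Z\|\le R\}$. If the constant in $R$ is large enough, Assumption 2 gives

$$\Pr(\mathcal E^c)\le\delta/(2n^2),\qquad \|\bar X\|_{L^4}\le R,\qquad\|Z\|_{L^4}\le R .$$

With probability at least $1-\delta/2$, all $n$ observations lie in $\mathcal E$.

**Reduction to bounded networks.** Since $0\in\mathcal G$, we can choose $f_0\in\mathcal G$ with $\Delta_{f_0}\le\min\{\varepsilon_{\rm app}+1/n,\|v^*\|_\pi^2\}$. Then $\|f_0\|_\pi\le2R$. As $f_0$ is $L$-Lipschitz, it is bounded by $2R+2LR\le B$ on the ball.

If all observations lie in $\mathcal E$, then $\hat{\mathcal L}(\hat v)\le R^2+1/n$. So $\|\hat v\|\le3R$ at some observed input, and $\hat v$ is also bounded by $B$ on the ball.

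**Variance bound.** Let $f\in\mathcal G$ be bounded by $B$ on the ball, and put

$$h_f=\big(\|f(\bar X)-Z\|^2-\|f_0(\bar X)-Z\|^2\big)\mathbf 1_{\mathcal E}.$$

Then $|h_f|\le4B^2$. For two such networks, $|h_f-h_g|\le4B\|f(\bar X)-g(\bar X)\|\mathbf 1_{\mathcal E}$.

The residual $f(\bar X)-Z$ has $L^4$ norm at most $2B$. The bias–variance identity and Cauchy–Schwarz give $|\mathbb Eh_f-(\Delta_f-\Delta_{f_0})|\le4B^2/n$. Consequently

$$\mathbb Eh_f^2\le32B^2(\Delta_f+\Delta_{f_0})\le32B^2\big(\mathbb Eh_f+2\Delta_{f_0}+4B^2/n\big).\tag{8}$$

**Chaining.** Let $\mathbb E_n$ be the empirical mean, and put $y=Q+\log(4/\delta)$. Take covers $\mathcal N_i$ of radius $u_i=2^{-i}n^{-1/2}$ with $\log|\mathcal N_i|\le2^iQ$. For $i\ge1$, give each $g\in\mathcal N_i$ a parent $g'\in\mathcal N_{i-1}$ within distance $u_{i-1}$.

By Hoeffding's inequality, with probability at least $1-\delta/4$, all these links satisfy

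$$(\mathbb E-\mathbb E_n)(h_g-h_{g'})\le4Bu_{i-1}\sqrt{2\big(2^iQ+\log(2^{i+2}/\delta)\big)/n}.$$

The right sides sum over $i$ to at most $CB\sqrt y/n$. By Bernstein's inequality, with probability at least $1-\delta/4$, every $g\in\mathcal N_0$ satisfies

$$(\mathbb E-\mathbb E_n)h_g\le\sqrt{2y\,\mathbb Eh_g^2/n}+CB^2y/n .$$

Given $f$, start from a nearest point in a cover with $u_i\le1/n$, and follow parents to some $g\in\mathcal N_0$. Then $g$ is within $2u_0$ of $f$, so $\|h_g\|_{L^2}\le\|h_f\|_{L^2}+8B/\sqrt n$. Together with (8), this gives, for all $f$ simultaneously,

$$(\mathbb E-\mathbb E_n)h_f\le\sqrt{2y\,\mathbb Eh_f^2/n}+CB^2y/n\le\tfrac12\mathbb Eh_f+\Delta_{f_0}+CB^2y/n .$$

When all observations lie in $\mathcal E$, we have $\mathbb E_nh_{\hat v}\le1/n$. Taking $f=\hat v$ yields $\Delta_{\hat v}\le3\Delta_{f_0}+CB^2y/n$. The three failure probabilities sum to at most $\delta$. ∎

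## D Information-Theoretic Lower Bound

Let $\gamma$ be the standard Gaussian measure, and let $\alpha_t,\beta_t$ be as in Example 1. For $I\subseteq[d]$, write $x^I=\prod_{i\in I}x_i$. All asymptotic inequalities below hold for sufficiently large $d$.

### D.1 Computing monomials under unit norms

**Lemma 3.** Let $d,p\to\infty$ with $p=d^{o(1)}$, where $p$ has the parity given by Assumption 4. Put $k=p^H$. There are $H$ hidden layers and a number $\Lambda=d^{-(1+o(1))e_H(k)}$ with the following properties.

1. Layer $\ell$ has width at most $8^pd^{p^\ell}$. Its matrix, including the bias column, has Frobenius norm at most $1$.
2. For each $I\subseteq[d]$ with $|I|=k$, there is a linear readout $Y_I$ of the last layer whose coefficients have $\ell_1$ norm at most $1$. It depends only on $(x_I,t)$, is odd in each $x_i$ with $i\in I$, and satisfies

$$\sup_{t\in[0,1]}\big\|Y_I/\Lambda-\alpha_t\beta_t^kx^I\big\|_{L^2(\gamma)}\le k^{-2}.$$

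*Proof.* **Multiplication gate.** Let $q$ be large and of the given parity, and let $\Upsilon$ be uniform on $[-1,1]^q$. Define

$$\Gamma_q(a)=\frac{1}{2^q\phi^{(q)}(0)}\sum_{\epsilon\in\{\pm1\}^q}\epsilon_1\cdots\epsilon_q\,\phi(\langle\epsilon,a\rangle)=a_1\cdots a_q\,\frac{\mathbb E\,\phi^{(q)}(\langle\Upsilon,a\rangle)}{\phi^{(q)}(0)}.$$

The second equality follows by integrating in one argument at a time. The gate is odd in each argument. The function $q^{-q}\Gamma_q$ is a readout of $2^q$ neurons with $\ell_1$ norm at most $1$. Assumptions 3 and 4 give

$$|\Gamma_q(a)-a_1\cdots a_q|\le q^{3q}\,\|a\|_\infty\,|a_1\cdots a_q|.\tag{9}$$

**Time dependence.** For $b\in\{0,1\}$, the entire function $t\mapsto\alpha_t^b\beta_t^p$ is bounded by $e^{\pi^2}$ on the strip $|\operatorname{Im}t|\le2/\sqrt p$. This strip contains the Bernstein ellipse with parameter $e^{1/\sqrt p}$. By Bernstein's theorem [21, Theorem 8.1], the $j$th Chebyshev coefficient has modulus at most $2e^{\pi^2}e^{-j/\sqrt p}$.

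Truncate the series at an even degree $r\in[p^{3/4},p^{3/4}+2]$. This gives a polynomial $\sum_{j\le r}c_{bj}t^j$ with uniform error at most $C\sqrt p\,e^{-p^{1/4}}$ on $[0,1]$. The coefficients of the $j$th Chebyshev polynomial have $\ell_1$ norm at most $3^j$, so $\sum_j|c_{bj}|\le4^r$.

**The layers.** Put $q=p+r$ and $\xi_\ell=p^{-9p}d^{-p^\ell/2}$. For $|I|=p$ and $b\in\{0,1\}$, define

$$Y_{I,b}=4^{-r}q^{-q}\sum_{j=0}^rc_{bj}\,\Gamma_q\Big(\xi_1\big(x_I,\underbrace{t,\dots,t}_{j},\underbrace{1,\dots,1}_{r-j}\big)\Big),\qquad\Lambda_1=4^{-r}q^{-q}\xi_1^q .$$

For $|I|=p^\ell$ with $\ell\ge2$, split $I$ into equal parts $I_1,\dots,I_p$ and define

$$Y_{I,b}=p^{-p}\,\Gamma_p\big(\xi_\ell(Y_{I_1,b},Y_{I_2,0},\dots,Y_{I_p,0})\big),\qquad\Lambda_\ell=p^{-p}(\xi_\ell\Lambda_{\ell-1})^p .$$

Layer $\ell$ consists of the neurons of these gates, over all $|I|=p^\ell$ and both values of $b$. There are at most $8^pd^{p^\ell}$ of them. Each row, including its bias, has norm at most $2p\,\xi_\ell$. This proves property 1.

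Take $Y_I=Y_{I,1}$ and $\Lambda=\Lambda_H$. The statements about readout norms, dependence and parity follow by induction.

**Amplitude.** We have $\log p=o(\log d)$ and $q=(1+o(1))p$. Hence $\log_d(1/\Lambda_1)=(1+o(1))p^2/2$, and

$$\log_d(1/\Lambda_\ell)=p\log_d(1/\Lambda_{\ell-1})+(1+o(1))p^{\ell+1}/2 .$$

It follows that $\log_d(1/\Lambda)=(1+o(1))Hp^{H+1}/2=(1+o(1))e_H(k)$.

**Error.** Every $Y_{I,b}$ vanishes at $x=0$ and is $A^H$-Lipschitz, so $|Y_{I,b}|\le A^H\|x\|$. On the cube $\|x\|_\infty\le d$, the relative error in (9) is therefore at most $p^{-2p}$ for every gate. On this cube, for $|I|=p^\ell$,

$$\big|Y_{I,b}/\Lambda_\ell-\alpha_t^b\beta_t^{|I|}x^I\big|\le\varrho_\ell\,|x^I|,$$

where

$$\varrho_1\le C\sqrt p\,e^{-p^{1/4}}+4^rp^{-2p},\qquad1+\varrho_\ell\le(1+\varrho_{\ell-1})^p(1+p^{-2p}).$$

Since $H$ is fixed, $\varrho_H\le k^{-3}$.

The complement of the cube has Gaussian measure at most $2de^{-d^2/2}$. The $L^4(\gamma)$ norms of $Y_I/\Lambda$ and $x^I$ are at most $\exp(d^{o(1)})$. By Hölder's inequality, the complement contributes at most $e^{-d}$ to the $L^2$ error. As $\|x^I\|_{L^2(\gamma)}=1$, the total error is at most $k^{-2}$. ∎

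### D.2 The hard targets

Work along a sequence satisfying (3). Let $p$ be the largest integer of the required parity with

$$k:=p^H\le(1-\eta/2)\log_dP_* .$$

Then $p\to\infty$ and $k=(1-\eta/2-o(1))\log_dP_*$. Also $k\le(1-\eta/2)\kappa_H(s)$, so $k=o(s)$ and $e_H(k)\le(1-\eta/2)s$. Lemma 3 applies and gives $\Lambda\ge\varepsilon^{1-\eta/3}$.

Let $S$ range over the $J=\binom d{k+1}$ subsets of $[d]$ of size $k+1$. For $\omega\in\{\pm1\}^J$, put

$$\chi(z)=d\sin(z/d),\qquad\tau=6\varepsilon\sqrt{\frac{k+1}{J}},\qquad g_\omega(x)=\tau\sum_S\omega_S\prod_{i\in S}\chi(x_i).$$

The function $g_\omega$ has Gaussian mean zero, and $\|g_\omega\|_\infty\le\varepsilon d^{O(k)}\le1/d$. Hence $\pi_\omega=(1+g_\omega)\gamma$ is a probability measure between $\gamma/2$ and $3\gamma/2$. It satisfies Assumption 1 with $\sigma=3$.

**Lemma 4.** Each $\pi_\omega$ is $\varepsilon$-realizable. More precisely, its velocity field $v_\omega$ satisfies $\|v_\omega-f_\omega\|_\pi^2=O(\varepsilon^2/k^2)$ for some $f_\omega\in\mathcal F_P$ whose matrices have Frobenius norm at most $1$.

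*Proof.* Put $G=-\beta_tX_0+\alpha_tX_1$. Then $Z_t=\frac\pi2G$ and $X_1=\beta_tX_t+\alpha_tG$. By rotation invariance, $(X_t,G)$ has density $1+g_\omega(\beta_tx+\alpha_ty)$ with respect to $\gamma\otimes\gamma$.

Write $\mathsf M_tF(x)=\int F(\beta_tx+\alpha_ty)\,d\gamma(y)$. Gaussian integration by parts gives

$$v_\omega=\frac{u_\omega}{1+\mathsf M_tg_\omega},\qquad u_\omega=\frac\pi2\int y\,g_\omega(\beta_tx+\alpha_ty)\,d\gamma(y)=\frac\pi2\,\alpha_t\,\mathsf M_t(\nabla g_\omega).$$

This field is smooth with bounded derivatives, so Assumption 5 holds. Moreover $\|v_\omega\|_\infty\le1$, and the law of $X_t$ lies between $\gamma/2$ and $3\gamma/2$.

In coordinates,

$$(u_\omega)_i=\frac{\pi\tau}2\sum_{S\ni i}\omega_S\Psi_{S,i},\qquad\Psi_{S,i}=\alpha_t\,(\mathsf M_t\chi')(x_i)\prod_{j\in S\setminus\{i\}}(\mathsf M_t\chi)(x_j).$$

The factors are

$$(\mathsf M_t\chi)(z)=e^{-\alpha_t^2/(2d^2)}\,d\sin(\beta_tz/d),\qquad(\mathsf M_t\chi')(z)=e^{-\alpha_t^2/(2d^2)}\cos(\beta_tz/d).$$

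They have $L^2(\gamma)$ norm at most $1$. In that norm they are within $C/d^2$ of $\beta_tz$ and $1$, respectively. By independence and telescoping,

$$\big\|\Psi_{S,i}-\alpha_t\beta_t^kx^{S\setminus\{i\}}\big\|_{L^2(\gamma)}\le Ck/d^2.\tag{10}$$

Add to the layers of Lemma 3 the output layer

$$(f_\omega)_i=\frac{\pi\tau}{2\Lambda}\sum_{S\ni i}\omega_S\,Y_{S\setminus\{i\}}.$$

Its matrix has Frobenius norm at most $2\sqrt d\,\tau J/\Lambda\le\varepsilon^{\eta/3}d^{O(k)}\le1$. The whole network has at most $C\,64^pd^{k+k/p}=d^{(1+o(1))k}\le P$ parameters. Thus $f_\omega\in\mathcal F_P$.

Fix $i$ and $t$. The function $\Psi_{S,i}-Y_{S\setminus\{i\}}/\Lambda$ is odd in each variable of $S\setminus\{i\}$ and even in all the others. These functions are therefore orthogonal in $L^2(\gamma)$ for distinct $S\ni i$, and so are the functions $\Psi_{S,i}$. There are $(k+1)J$ pairs $(S,i)$ in total. Lemma 3 and (10) give

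$$\|u_\omega-f_\omega\|^2_{L^2(\gamma)}\le C\tau^2(k+1)Jk^{-4}\le C\varepsilon^2/k^2,\qquad\|u_\omega\|^2_{L^2(\gamma)}\le C\varepsilon^2k^2 .$$

Finally, $\|v_\omega-u_\omega\|\le(2/d)\|u_\omega\|$ pointwise, and $k=d^{o(1)}$. Integrating over $t$ proves the lemma. ∎

### D.3 Proof of Theorem 2(b)

The Varshamov–Gilbert lemma [22, Lemma 4.7] provides a set $\Omega\subseteq\{\pm1\}^J$ with $\log|\Omega|\ge J/8$ and pairwise Hamming distances at least $J/4$.

**Wasserstein separation.** Let $\omega,\omega'\in\Omega$ differ in $h\ge J/4$ coordinates, and put $F=\sum_{S:\,\omega_S\ne\omega'_S}\omega_Sx^S$. By parity and the identity $\int z\chi(z)\,d\gamma(z)=e^{-1/(2d^2)}$,

$$\int F\,d(\pi_\omega-\pi_{\omega'})=2\tau h\,e^{-(k+1)/(2d^2)}\ge\tau h,\qquad\|\nabla F\|^2_{L^2(\gamma)}=(k+1)h .$$

We use the following fact [20, Corollary 19.5]: if two probability measures are at most $2\gamma$, then so is every measure on the $W_2$ geodesic between them. Differentiating the mean of $F$ along this geodesic and applying Cauchy–Schwarz gives

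$$\int F\,d(\pi_\omega-\pi_{\omega'})\le\sqrt2\,\|\nabla F\|_{L^2(\gamma)}\,W_2(\pi_\omega,\pi_{\omega'}).$$

Consequently

$$W_2(\pi_\omega,\pi_{\omega'})\ge\tau\sqrt{\frac{J}{8(k+1)}}=\frac{6\varepsilon}{\sqrt8}>2\varepsilon .$$

**Testing.** By Lemma 4 and this separation, an estimator as in Theorem 2(b) identifies a uniformly random $\omega\in\Omega$ with probability at least $2/3$. The source samples, the times and any internal randomness carry no information about $\omega$. For a single target sample,

$$\mathrm{KL}(\pi_\omega\,\|\,\gamma)\le\|g_\omega\|^2_{L^2(\gamma)}\le\tau^2J=36(k+1)\varepsilon^2 .$$

Fano's inequality now gives

$$\frac23\cdot\frac J8\le36\,n(k+1)\varepsilon^2+\log2 .$$

Since $J\ge(d/(k+1))^{k+1}=d^{(1-o(1))k}$, we conclude that

$$n\ge\frac{d^{(1-o(1))k}}{\varepsilon^2}\ge\frac{P_*^{1-\eta}}{\varepsilon^2}.\qquad∎$$

### D.4 Proof of Proposition 2

Use the family above with $P=\infty$. Restricting the integral to $1-t\in[\frac12k^{-1/2},k^{-1/2}]$ shows that $\int_0^1\alpha_t^2\beta_t^{2k}\,dt\ge c\,k^{-3/2}$ for a numerical $c>0$. By orthogonality and (10), distinct $\omega,\omega'\in\Omega$ satisfy

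$$\|u_\omega-u_{\omega'}\|_{L^2(\gamma\otimes dt)}\ge c'k^{1/4}\varepsilon .$$

The same holds for the fields $v_\omega$, with a smaller constant. It remains true on the ball $\|(x,t)\|\le d$, because the fields are bounded by $1$ and the complement of the ball has measure at most $e^{-d^2/4}\ll\varepsilon^2$.

Suppose that each $v_\omega$ is approximated by a network with squared error at most $\varepsilon^2$ under its own law. That law dominates $\frac12\gamma\otimes dt$. These $|\Omega|$ networks are therefore more than $2\varepsilon$ apart in supremum norm on the ball. Any class containing them has $\varepsilon$-entropy at least $J/8$.

For (a), apply this to the networks $f_\omega$, which are bounded by $A^Hd\le d^2$ on the ball. The entropy is at least $P_{\rm eff}^{1-\eta}$ for every fixed $\eta$. Theorem 3 gives the matching upper bound.

For (b), build the family for depth $D+1$ with $\eta=1/2$, so that $J/8\ge d^{\kappa_{H+1}(s)/2}$. By Lemma 4, every member has approximation error $o(\varepsilon^2)$ at that depth with $V=1$.

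Suppose every member also had approximation error below $\varepsilon^2$ at depth $D$ with $V=d^\mu$. Each approximating network would be within $2\varepsilon$ of its field $v_\omega$ at some point of the ball. Being $d^{O(1)}$-Lipschitz, it would be bounded by $d^{O(1)}$ there. Theorem 3 would then give $J/8\le d^{O(\kappa_H(s))}$. This is impossible, because $\kappa_{H+1}(s)/\kappa_H(s)\to\infty$. ∎
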